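\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}\ }

\begin{document}

\title{\textsf{Estimation of GARCH processes with a periodic scale from two cycles}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A strictly stationary $GARCH(p,q)$ process with positive, identifiable lag coefficients is observed over $N$ cycles of $S$ seasons, after multiplication by an unknown factor for each season and another for each cycle. We construct an estimator of the lag coefficients that is $\sqrt{NS}$-consistent and asymptotically normal whenever $N\geq 2$ and $S/\log N\to\infty$. The factors need only be bounded in an averaged sense, and no smoothness is assumed. The innovations have a finite fourth moment and a finite moment of a given negative order; no moment condition is put on the process itself. The estimator uses three explicit instruments for the $GARCH(1,1)$, and a sufficiently large finite number in general. With one cycle, uniformly consistent estimation over such factors is impossible, even for Gaussian innovations. If also $N\to\infty$, however slowly, a variant allows arbitrary positive factors. With suitable tuning, its asymptotic variance is arbitrarily close to that of the quasi-maximum likelihood estimator computed with known factors.
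\end{abstract}

\section{Introduction}

Volatility often follows a calendar. The periodic $GARCH$ ($P$-$GARCH$) model of Bollerslev and Ghysels (1996) describes this by letting the coefficients depend on the season. The theory of its quasi-maximum likelihood estimator ($QMLE$), due to Aknouche and Bibi (2007), keeps the number $S$ of seasons fixed and lets the number $N$ of cycles grow. Many data sets have the opposite shape. A quarter of one-minute exchange rate returns has $S=1440$ and $N\approx 65$, and five years of daily electricity prices have $S=365$ and $N=5$. For long periods, a standard specification is the special case in which only the scale is periodic. It is often combined with a second factor that changes from one cycle to the next (Andersen and Bollerslev, 1997; Engle and Sokalska, 2012).

Existing inference for such models rests on a consistent estimate of the scale. Engle and Sokalska (2012) obtain one by averaging over many cycles. Hafner and Linton (2010), Truquet (2017), Jiang et al.\ (2021) and Chronopoulos et al.\ (2022) use smoothness in time. With few cycles and an irregular pattern neither route is open, and the seasonal factors are incidental parameters in the sense of Neyman and Scott (1948). Plugging in their estimates typically causes a bias of order $1/N$ (Hahn and Newey, 2004; see Pakel et al., 2011, for $GARCH$ panels). Such a bias is negligible against $(NS)^{-1/2}$ only if $S/N\to0$. Higher-order corrections, such as that of Bonhomme et al.\ (2024) for a specified likelihood, let the number of incidental parameters grow like a power of the number of replications. They do not in general cover a fixed number of replications.

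The goal of this paper is to estimate the $GARCH$ dynamics without estimating the scale. We assume strict stationarity, positive and identifiable coefficients, and innovations with a finite fourth moment and a finite moment of a given negative order. The factors satisfy an averaged boundedness condition. With enough instruments (three for the $GARCH(1,1)$), our estimator is $\sqrt{NS}$-consistent and asymptotically normal as soon as $N\ge2$ and $S/\log N\to\infty$. The requirement $N\geq 2$ is sharp: with one cycle and Gaussian innovations, two parameter values cannot be told apart uniformly over the admissible factors. When $N\to\infty$ as well, the condition on the factors can be dropped. The variance of the $QMLE$ with known factors can then be approached as closely as desired, however large $S$ is compared with $N$.

Several ingredients have precedents. That two replicates separate a common component from independent errors goes back to Kotlarski (1967), and was used for root-$n$ estimation by Hausman et al.\ (1991) and Schennach (2004). Jochmans (2017) removes two-way multiplicative effects by cross products in a regression with observed exogenous covariates. Here the regressors are infinitely many lags, each carrying its own unknown factor, and they may have infinite mean. We use reciprocal geometric means of past squared observations as instruments. They act as self-weights in the sense of Ling (2007), and the unknown scale factors out of them exactly. We combine them by the generalized method of moments (Hansen, 1982), and approach the optimal instruments by enlarging their number, as in Chamberlain (1987).

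Section 2 shows how the factors are eliminated and why the resulting equations identify the coefficients. Section 3 defines the estimator and states the main theorems. All proofs are in the appendix.

Throughout, $n=NS$, $\leadsto$ is convergence in law, $^\top$ is transposition, $|\cdot|$ is the Euclidean norm and $\|\cdot\|_2$ is the $L^2$ norm. The letter $C$ denotes constants that do not depend on $N$, $S$ or the lag $k$, and that depend on the factors only through the bound $B$ in \textbf{A5}.

\section{Elimination of the periodic scale and identification}

Let $(\eta_t)$ be $i.i.d.$ with $E\eta_t^2=1$, let $p,q\ge1$ and $\omega>0$, and consider the stationary solution of
\begin{equation}
\varepsilon_t=\sqrt{h_t}\,\eta_t,\qquad
h_t=\omega+\sum_{l=1}^q\alpha_l^0\varepsilon_{t-l}^2+\sum_{l=1}^p\beta_l^0h_{t-l}. \tag{2.1}
\end{equation}
The observation in season $v$ of cycle $i$ is
\begin{equation}
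y_{iv}=\sqrt{d_is_v}\;\varepsilon_{v+(i-1)S},\qquad 1\le i\le N,\quad 1\le v\le S. \tag{2.2}
\end{equation}
The factors $d_i,s_v>0$ are nonrandom and unknown, and may change with $(N,S)$. When $d_i=1$, this is the $P$-$GARCH$ model with coefficients $s_v\omega$, $\alpha^0_ls_v/s_{v-l}$ and $\beta^0_ls_v/s_{v-l}$ in season $v$. The intercept is confounded with the factors, so the parameter of interest is $\theta=(\alpha_1,\dots,\alpha_q,\beta_1,\dots,\beta_p)^\top$. It ranges over a compact set $\Theta\subset[0,\infty)^{p+q}$ on which $\sum_l\beta_l<1$. The law of $\eta_t$ is unknown.

Write $\xi_t=\eta_t^2$, $x_t=\varepsilon_t^2$, $X_{iv}=y_{iv}^2$, $\mathcal A_\theta(z)=\sum_l\alpha_lz^l$ and $\mathcal B_\theta(z)=1-\sum_l\beta_lz^l$. We make three assumptions on (2.1).

\head{A1:} The top Lyapunov exponent of (2.1) is negative, and $\theta^0$ is in the interior of $\Theta$.

\head{A2:} $\mathcal A_{\theta^0}$ and $\mathcal B_{\theta^0}$ have no common root, and $\xi_t$ is not constant.

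\head{A3:} $E\xi_t^2<\infty$ and $E\xi_t^{-2\delta}<\infty$ for a given $\delta\in(0,1)$.

\medskip
Apart from the negative moment, these are the usual conditions for asymptotic normality of the $QMLE$ (Francq and Zako\"{\i}an, 2004). Any $\delta<1/4$ will do if $\eta_t$ has a density that is bounded near zero. Integrated and infinite-variance processes are allowed.

Define $\psi_k(\theta)$ by $\mathcal A_\theta(z)/\mathcal B_\theta(z)=\sum_{k\ge1}\psi_k(\theta)z^k$, and put $\pi_0=1$ and $\pi_k=-\psi_k$ for $k\geq1$. Then
\begin{equation}
h_t=c+g_t(\theta^0),\qquad g_t(\theta)=\sum_{k\ge1}\psi_k(\theta)x_{t-k},\qquad c=\omega/\mathcal B_{\theta^0}(1). \tag{2.3}
\end{equation}
Let $\rho(\theta)$ be the largest modulus of a root of $z^p\mathcal B_\theta(1/z)$, and let $\rho_0=\rho(\theta^0)\in(0,1)$.

The customary two-step procedure fails when $N$ is fixed.

\head{Proposition 2.1} \textit{Let $p=q=1$ and $d_i=1$, let $\eta_t$ be standard Gaussian, and assume \textbf{A1}. Fix $N\ge2$ and $\beta_1^0$. Divide each $X_{iv}$ by $N^{-1}\sum_jX_{jv}$, and compute the $QMLE$ of $(c,\theta)\in[1/2,2]\times\Theta$ from the adjusted series. If $\alpha_1^0$ is small enough, the resulting estimator of $\theta^0$ is inconsistent as $S\to\infty$.}

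\medskip
We now describe the replacement. Call a finitely supported sequence $\zeta=(\zeta_l)_{l\ge1}$ \textit{admissible} if $0\le\zeta_l\le\delta$ and $\sum_l\zeta_l=1$. Fix admissible sequences $\zeta^0,\dots,\zeta^K$, all supported in $\{1,\dots,m\}$. For a positive sequence $z$, define the \textit{instruments}
\[
w_t^u(z)=\prod_{l=1}^m z_{t-l}^{-\zeta_l^u},\qquad W_t^u=w_t^u(x),\qquad 0\le u\le K .
\]
The quantities to be estimated are the tilted means
\begin{equation}
\mu_k^u=\frac1{\mu_*}\,\frac{E(x_{-k}W_0^u)}{EW_0^u}\quad(k\ge0),\qquad\text{where }\ \mu_*=\frac{E(x_0W_0^0)}{EW_0^0}. \tag{2.4}
\end{equation}
With $X_i=(X_{iv})_v$ and $m<v\le S-k$, put
\begin{equation}
P_{vk}^u=\sum_{i\ne j}X_{iv}\,w_{v+k}^u(X_i)\,w_v^0(X_j),\qquad
Q_{vk}^u=\sum_{i\ne j}X_{jv}\,w_{v+k}^u(X_i)\,w_v^0(X_j). \tag{2.5}
\end{equation}
The sums run over ordered pairs of cycles. They differ only in the cycle from which the first term of each product is taken.

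\head{Theorem 2.2} \textit{Under \textbf{A1}--\textbf{A3} there is $r_1\in(\rho_0,1)$, not depending on the instruments, such that $0<\mu_k^u\le Cr_1^{-k}$. Moreover,
\begin{equation}
\sum_{k\ge0}\pi_k(\theta^0)\mu_k^u=c/\mu_*,\qquad 0\le u\le K. \tag{2.6}
\end{equation}
If the $N\ge2$ cycles in (2.2) are generated by independent stationary copies of $(\varepsilon_t)$, then for all positive factors}
\begin{equation}
EP_{vk}^u=\mu_k^u\,EQ_{vk}^u. \tag{2.7}
\end{equation}

Consecutive cycles of a single path are not independent, but the difference is negligible once a short initial stretch of each cycle is discarded (Lemma A.1).

The right side of (2.6) does not depend on $u$. We therefore define $G=(G_1,\dots,G_K)^\top$ by
\[
G_u(\theta)=\sum_{k\ge0}\pi_k(\theta)(\mu_k^u-\mu_k^0),\qquad \rho(\theta)<r_1,
\]
so that $G(\theta^0)=0$. Call the instruments \textit{identifying} if $\theta^0$ is the only zero of $G$ in $\{\theta\in\Theta:\rho(\theta)\le\rho_0\}$ and $\Gamma=\partial G(\theta^0)/\partial\theta^\top$ has rank $p+q$.

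\head{Theorem 2.3} \textit{Assume \textbf{A1}--\textbf{A3}.}

\textit{(i) Let $\zeta^0,\zeta^1,\dots$ enumerate the admissible sequences with rational entries. There is $K_0$ such that $\zeta^0,\dots,\zeta^K$ give identifying instruments for every $K\ge K_0$.}

\textit{(ii) If $p=q=1$ and $m_0\ge1/\delta$ is an integer, the following three instruments are identifying:}
\begin{equation}
w_t^u(z)=(z_{t-u-1}\cdots z_{t-u-m_0})^{-1/m_0},\qquad u=0,1,2. \tag{2.8}
\end{equation}

\section{Asymptotic properties of the estimator}

Limits are taken along any sequence of pairs $(N,S)$ with
\begin{equation}
N\ge2,\qquad S/\log N\to\infty. \tag{3.1}
\end{equation}
In particular, $N$ may stay equal to $2$. Choose integers $\ell$ with $\ell/\log n\to\infty$ and $\ell/S\to0$, for instance $\ell=\lceil\sqrt{S\log n}\,\rceil$. Let $V=\{\ell+m+1,\dots,S-\ell\}$ and
\begin{equation}
\widehat\mu_k^u=\frac{\sum_{v\in V}P_{vk}^u}{\sum_{v\in V}Q_{vk}^u},\qquad
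\widehat G_u(\theta)=\sum_{k=0}^{\ell}\pi_k(\theta)(\widehat\mu_k^u-\widehat\mu_k^0). \tag{3.2}
\end{equation}
A preliminary estimator $\widetilde\theta$ is any measurable minimizer of $|\widehat G(\theta)|+n^{-1/3}\rho(\theta)$ on $\Theta$. The penalty keeps $\widetilde\theta$ away from the region where the series defining $G$ may diverge.

Split $V$ into $\lfloor\sqrt S\rfloor$ consecutive blocks $V_b$ whose lengths differ by at most one. Put
\[
\widehat e_{bk}^{\,u}=\frac{\sum_{v\in V_b}(P_{vk}^u-\widehat\mu_k^uQ_{vk}^u)}{\sum_{v\in V}Q_{vk}^u},\qquad
\widehat R_b=\Big(\sum_{k=0}^\ell\pi_k(\widetilde\theta)(\widehat e_{bk}^{\,u}-\widehat e_{bk}^{\,0})\Big)_{1\le u\le K},\qquad
\widehat\Omega=n\sum_b\widehat R_b\widehat R_b^\top .
\]
Fix $\lambda>0$ and let
\[
H(\Gamma,\Omega)=\{\Gamma^\top(\Omega+\lambda I)^{-1}\Gamma\}^{-1}\Gamma^\top(\Omega+\lambda I)^{-1},
\]
with $H=0$ if the inverse does not exist. With $\widehat\Gamma=\partial\widehat G(\widetilde\theta)/\partial\theta^\top$ and $\widehat H=H(\widehat\Gamma,\widehat\Omega)$, the estimator and its variance estimate are
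\begin{equation}
\widehat\theta=\widetilde\theta-\widehat H\widehat G(\widetilde\theta),\qquad
\widehat\Sigma=\widehat H\widehat\Omega\widehat H^\top. \tag{3.3}
\end{equation}

Two more assumptions are needed.

\head{A4:} The instruments are identifying.

\head{A5:} For a constant $B$ not depending on $(N,S)$, and for $0\le u\le K$,
\[
\frac1N\sum_{i=1}^N\big(d_i^{-2}+|\log d_i|\big)+\frac1S\sum_{v=1}^S|\log s_v|+\frac1S\sum_{v=m+1}^S\{(1+s_v)w_v^u(s)\}^8\le B .
\]

Theorem 2.3 shows how to meet \textbf{A4}. Assumption \textbf{A5} holds whenever all factors lie in a fixed compact subset of $(0,\infty)$, however irregularly they vary. It also allows occasional very large or very small values. The estimator does not use $B$.

\head{Theorem 3.1} \textit{Under \textbf{A1}--\textbf{A5} and (3.1), there are nonrandom matrices $\Sigma_n$, with eigenvalues eventually bounded away from zero and infinity, such that $\widehat\Sigma-\Sigma_n\to0$ in probability and
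\begin{equation}
\sqrt{NS}\;\widehat\Sigma^{-1/2}(\widehat\theta-\theta^0)\leadsto\mathcal N(0,I). \tag{3.4}
\end{equation}
Both convergences are uniform over the factors satisfying \textbf{A5}.}

\head{Remarks}

\noindent 1) By conditioning, (3.4) also holds for random factors independent of $(\eta_t)$, provided the left side of \textbf{A5} is bounded in probability.

\noindent 2) Only the squared observations are used. The theorem therefore applies equally to the duration model of Engle and Russell (1998) with factors of the form (2.2).

\noindent 3) The periodicity is confined to the scale. We make no claim about a $P$-$GARCH$ model whose lag coefficients are all unrestricted, nor about efficiency when $N$ is fixed. For general orders, $K_0$ depends on $\theta^0$ and on the law of $\eta_t$.

\medskip
With more cycles, \textbf{A5} can be removed by a preliminary rescaling. Set aside the first $N_0$ cycles. Let $S_0=\lfloor\sqrt{S/\ell}\rfloor$ and $S_1=S_0(\ell+1)$, and put
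\begin{equation}
X_{iv}^*=X_{iv}\Big(\prod_{j=1}^{N_0}X_{jv}\Big)^{-1/N_0}\Big(\prod_{l=1}^{S_0}X_{i,l(\ell+1)}\Big)^{-1/S_0},\qquad i>N_0,\quad v>S_1. \tag{3.5}
\end{equation}
Let $\widehat\theta^*$ and $\widehat\Sigma^*$ be (3.3) computed from this array, which has size $n^*=(N-N_0)(S-S_1)$, with the same $\ell$.

Let $Z_t$ be the vector with entries $W_t^u/EW_t^u-W_t^0/EW_t^0$, $1\le u\le K$, and put
\begin{equation}
\Omega=\mu_*^{-2}(E\eta_0^4-1)E(h_0^2Z_0Z_0^\top),\qquad \Sigma_{K,\lambda}=H(\Gamma,\Omega)\,\Omega\,H(\Gamma,\Omega)^\top. \tag{3.6}
\end{equation}
Let $\Sigma_{QML}$ be the $\theta$-block of $(E\eta_0^4-1)J^{-1}$, where $J=E(h_0^{-2}\nabla h_0\nabla h_0^\top)$ and $\nabla$ differentiates the volatility filter (2.3) in $(\omega,\theta)$. This is the asymptotic variance of the $QMLE$ based on the unobserved $\varepsilon_1,\dots,\varepsilon_n$ (Francq and Zako\"{\i}an, 2004).

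\head{Theorem 3.2} \textit{Assume \textbf{A1}--\textbf{A4} and (3.1), and let the factors be arbitrary positive numbers. The law of $(\widehat\theta^*,\widehat\Sigma^*)$ does not depend on them.}

\textit{(i) There is $N_*$, depending on $\theta^0$, $\delta$ and the law of $\eta_t$, with the following property. If $N_*\le N_0\le N/2$, then $\widehat\theta^*-\theta^0=O_p(n^{-1/2})$ and $\sqrt{n^*}\,(\widehat\Sigma^*)^{-1/2}(\widehat\theta^*-\theta^0)\leadsto\mathcal N(0,I)$.}

\textit{(ii) If $N_0\to\infty$ and $N_0/N\to0$, then $\sqrt{NS}\,(\widehat\theta^*-\theta^0)\leadsto\mathcal N(0,\Sigma_{K,\lambda})$. For the instruments of Theorem 2.3(i),}
\begin{equation}
\lim_{K\to\infty}\lim_{\lambda\to0}\Sigma_{K,\lambda}=\Sigma_{QML}. \tag{3.7}
\end{equation}

The last result shows that Theorem 3.1 cannot be extended to a single cycle.

\head{Theorem 3.3} \textit{Let $N=1$ and $\omega=1$. Let $\eta_t$ be symmetric with $E\xi_t^8+E\xi_t^{-8\delta}<\infty$, for example Gaussian with $\delta<1/16$. Let $\theta^1\ne\theta^2$ both satisfy \textbf{A1}. If $B$ is large enough, every sequence of estimators $\check\theta_S$ satisfies
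\[
\liminf_{S\to\infty}\ \max_{j=1,2}\ \sup_{d,s}\ P_{\theta^j,d,s}\Big(|\check\theta_S-\theta^j|\ge\tfrac12|\theta^1-\theta^2|\Big)\ge\frac12,
\]
where the supremum is over the factors satisfying \textbf{A5}.}

\medskip
As an illustration, take the $GARCH(1,1)$ with the instruments (2.8), for which \textbf{A4} is automatic. The proof of Theorem 2.3 gives $\mu_0^1>\mu_0^0=1$ and $\mu_0^2-\mu_0^1=(\alpha_1^0+\beta_1^0)(\mu_0^1-1)$. Hence, by Lemma B.2, the explicit ratio
\[
\frac{\widehat\mu_0^2-\widehat\mu_0^1}{\widehat\mu_0^1-1}
\]
estimates the persistence $\alpha_1^0+\beta_1^0$ with error $O_p((NS)^{-1/2})$ under the conditions of Theorem 3.1. This holds whether the persistence is below, equal to or above one.

\section{Appendix. Proofs}

\subsection{Appendix A. Proofs of the results of Section 2}

We use two known consequences of \textbf{A1}. First, (2.1) has a unique strictly stationary solution. It is ergodic, and $h_t$ is a series in $\xi_{t-1},\xi_{t-2},\dots$ with nonnegative coefficients (Bougerol and Picard, 1992). Second, there are $\tau,\kappa\in(0,1)$ such that $Eh_t^\tau<\infty$ and $E\|A_L\cdots A_1\|^\tau\le C\kappa^L$, where the $A_t$ are the random matrices of the state equation. For this see Lemma 2.3 of Berkes et al.\ (2003) or Theorem 2.3 of Aknouche and Bibi (2007), and their proofs.

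Let $h_t'$ be obtained by replacing the innovations before time $t-L$ by independent copies. Since $h_t,h_t'\ge\omega$, the second fact gives
\begin{equation}
E|\log(h_t/h_t')|^\tau\le C\kappa^L. \tag{A.1}
\end{equation}

\subsubsection{Two preliminary lemmas}

\head{Lemma A.1} \textit{Partition $\{1,\dots,n\}$ into intervals, and let $\ell/\log n\to\infty$. On an extended probability space there are independent stationary copies $x^I$ of $x$, one for each interval $I$, with the following property. With probability tending to one, $|\log(x_t/x_t^I)|\le1/n$ for all $I$ and all $t\in I$ having at least $\ell$ predecessors in $I$.}

\head{Proof} Drive $x^I$ by the $\eta_t$ with $t\in I$, and by fresh innovations elsewhere. By (A.1) and Markov's inequality, the probability of failure is at most $Cn^{1+\tau}\kappa^\ell\to0$. \hfill$\square$

\medskip
A \textit{process} will mean a square integrable sequence $Y_t=f(\dots,\eta_{t-1},\eta_t,\eta_{t+1},\dots)$. Put
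\[
\|Y\|_*=|EY_0|+\sup_{|a|=1}\Big\|\sum_ta_t(Y_t-EY_t)\Big\|_2,
\]
where $a$ runs over finitely supported real sequences. This norm is shift invariant and dominates $\|Y_0\|_2$. If $Y_0$ depends on $L$ consecutive innovations, splitting the sum into residue classes modulo $L$ gives
\begin{equation}
\|Y\|_*\le(1+\sqrt L)\|Y_0\|_2. \tag{A.2}
\end{equation}
Call $Y$ \textit{simple} if $Y_0$ is a bounded function of finitely many innovations. Call it \textit{regular} if it is a $\|\cdot\|_*$-limit of simple processes. Let
\[
\Xi_t=\prod_{l=1}^m(1+\xi_{t-l})(1+\xi_{t-l}^{-\delta}),
\]
which is square integrable by \textbf{A3}.

\head{Lemma A.2} \textit{Let $r_1=\rho_0^{1-\tau/5}$, and let $W$ be one of the $W^u$. Then $h_tW_t\le C\Xi_t$. The processes $(W_t)_t$ and $(x_{t-k}W_t)_t$, $k\geq0$, are regular, and}
\[
\|(x_{t-k}W_t)_t\|_*+\|x_{-k}/h_0\|_2\le Cr_1^{-k}.
\]

\head{Proof} All true coefficients are positive, so (2.1) gives $h_{t+1}\le C(1+\xi_t)h_t$. Since the exponents sum to one,
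\[
h_tW_t=\prod_{l=1}^m\Big(\frac{h_t}{h_{t-l}\xi_{t-l}}\Big)^{\zeta_l}\le C\Xi_t .
\]
For large $k$, the positive sequences $\psi_k(\theta^0)$ and $\rho_0^k$ satisfy the same recursion, with coefficients $\beta_l^0>0$. Their ratio is therefore bounded above and away from zero. By (2.3),
\[
\rho_0^kx_{-k}/h_0\le C\min(1,\rho_0^kx_{-k}),\qquad k\ge1.
\]
The $L^2$ norm of the right side is at most $C\rho_0^{k\tau/2}$, which proves the bound for $x_{-k}/h_0$.

Let $Y_t=\rho_0^kx_{t-k}W_t$. Then $Y_0\le C(1+\xi_0)\Xi_0$ for every $k\ge0$. For $k>m$, the variables $x_{-k}$ and $\Xi_0$ are independent. Hence $\|Y_0\|_2\le C\rho_0^{k\tau/2}$ for all $k$.

We measure dependence by coupling, as in Wu (2005). Let $t_0=-k-m$ and $L\ge p+q$. Use a prime for variables computed after replacing the innovations before $t_0-L$ by independent copies. Put
\[
\Delta=\max_{0\le l<p+q}|\log(h_{t_0-l}/h'_{t_0-l})|.
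\]
By (A.1), $E\Delta^\tau\le C\kappa^L$. Also, $\Delta$ is independent of $(\xi_0,\Xi_0)$. After time $t_0$, the sequences $h$ and $h'$ obey the same affine recursion with nonnegative coefficients. Thus $|\log(h_t/h_t')|\le\Delta$ for all $t\ge t_0$, and
\[
|Y_0-Y_0'|\le C\min(1,2\Delta)(1+\xi_0)\Xi_0,\qquad \|Y_0-Y_0'\|_2\le C\kappa^{L/2}.
\]
Let $Y_0^{(L)}=E(Y_0\mid\eta_t,\ t_0-L\le t\le0)$. Combining the two $L^2$ bounds gives
\[
\|Y_0-Y_0^{(L)}\|_2\le C\kappa^{L/4}\rho_0^{k\tau/4}.
\]
Now telescope in $L$ and use (A.2). This shows that $Y^{(L)}\to Y$ in $\|\cdot\|_*$ and that
\[
\|Y\|_*\le C\sum_L\sqrt{k+m+L+2}\;\kappa^{L/4}\rho_0^{k\tau/4}\le C\rho_0^{k\tau/5}.
\]
By (A.2) again, truncations of $Y^{(L)}$ converge to it in $\|\cdot\|_*$, so $Y$ is regular. The same coupling applies to $W$, since $W_0\le C\Xi_0$. \hfill$\square$

\medskip
From now on, fix $\rho_0<r_0<r<r_1$ and let $\Theta_0=\{\theta\in\Theta:\rho(\theta)\le r_0\}$. This is a compact neighborhood of $\theta^0$. Cauchy's estimate on the circle $|z|=1/r$ shows that
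\begin{equation}
\text{$\pi_k$ and its derivatives of order at most two are bounded by $Cr^k$ on $\Theta_0$.} \tag{A.3}
\end{equation}

\subsubsection{Proof of Proposition 2.1}

Write $\alpha,\beta$ for the true coefficients. The adjusted squares are bounded by $N$ and depend neither on $s$ nor on $\omega$, so we may take $\omega=1-\beta$. For independent stationary copies $x_1,\dots,x_N$ of $x$, put
\[
z_t=\frac{Nx_{1t}}{\sum_jx_{jt}},\qquad Y=\sum_{k\ge1}\beta^{k-1}z_{-k}.
\]
By Lemma A.1, the ergodic theorem and equicontinuity, the quasi-likelihood criterion converges uniformly in probability to its expectation for $(z_t)$.

Suppose consistency holds along a sequence of true values $\alpha\to0$. For each of them, the limit criterion has a minimizer of the form $(c',\theta^0)$. At $\theta^0$ it tends uniformly to $\log c'+1/c'$ as $\alpha\to0$. Hence $c'\to1$, and the minimizer is interior. Let $\bar z$ be the conditional mean of $z_0$ given the past of all $N$ copies. The first order conditions are
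\[
E\frac{\bar z-c'-\alpha Y}{(c'+\alpha Y)^2}=0,\qquad E\frac{(\bar z-c'-\alpha Y)Y}{(c'+\alpha Y)^2}=0 .
\]

We have $\bar z=f(h_{10},\dots,h_{N0})$, where $f$ is continuously differentiable and Lipschitz on $[1,\infty)^N$. Let $\bar\xi_t=N^{-1}\sum_j\xi_{jt}$. The variable $\xi_{1t}/(N\bar\xi_t)$ is Beta$(\frac12,\frac{N-1}2)$ and is independent of $\bar\xi_t$. So at $(1,\dots,1)$ we have $f=1$, $\partial_1f=(N-1)/(N+2)$, and $\partial_jf=-1/(N+2)$ for $j>1$. Also $(h_{j0}-1)/\alpha\to\sum_k\beta^{k-1}\xi_{j,-k}$ in $L^1$. Therefore
\[
\frac{\bar z-1}{\alpha}\to\frac N{N+2}\sum_{k\geq1}\beta^{k-1}(\xi_{1,-k}-\bar\xi_{-k})\quad\text{in }L^1 .
\]
Moreover $Y$ is bounded and tends in probability to $Y^\circ=\sum_k\beta^{k-1}\xi_{1,-k}/\bar\xi_{-k}$. The independence noted above now yields
\[
\alpha^{-1}\Cov(\bar z,Y)\to\frac N{N+2}\Var Y^\circ .
\]
On the other hand, the first order conditions give $c'=1+O(\alpha)$, and then $\Cov(\bar z,Y)=\alpha\Var Y+O(\alpha^2)$. Since $\Var Y^\circ>0$, this is a contradiction. \hfill$\square$

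\subsubsection{Proof of Theorem 2.2}

The bound on $\mu_k^u$ follows from Lemma A.2. By (2.3),
\begin{equation}
\sum_{k\ge0}\pi_k(\theta^0)x_{t-k}=c+h_t(\xi_t-1). \tag{A.4}
\end{equation}
Multiplying by $W_t^u$ and taking expectations gives (2.6).

Put $A_t^{uk}=x_tW_{t+k}^u$ and $\sigma_{vk}^u=s_vw_v^0(s)w_{v+k}^u(s)$. Let a first subscript indicate the cycle. Since the exponents sum to one, $w_t^u(X_i)=d_i^{-1}w_t^u(s)W_{it}^u$. After exchanging the labels $i$ and $j$ in $Q_{vk}^u$, we obtain
\begin{equation}
P_{vk}^u=\sigma_{vk}^u\sum_{i\ne j}d_j^{-1}A_{iv}^{uk}W_{jv}^0,\qquad
Q_{vk}^u=\sigma_{vk}^u\sum_{i\ne j}d_j^{-1}A_{iv}^{00}W_{j,v+k}^u. \tag{A.5}
\end{equation}
By independence, the ratio of the expectations is $EA_0^{uk}\,EW_0^0/(EA_0^{00}\,EW_0^u)=\mu_k^u$. \hfill$\square$

\subsubsection{Proof of Theorem 2.3}

Let $\mathcal F=\sigma(x_t,\ t<0)$.

\head{Lemma A.3} \textit{For the enumeration in Theorem 2.3(i), the closed span of the variables $h_0Z_0^u$, $u\ge1$, is the orthogonal complement of $1/h_0$ in $L^2(\mathcal F)$.}

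\head{Proof} These variables are square integrable by Lemma A.2. They are orthogonal to $1/h_0$ because $EZ_0^u=0$.

Let $f\in L^2(\mathcal F)$ be orthogonal to all of them. Then $E(fh_0W_0^u)/EW_0^u$ does not depend on $u$. After subtracting a multiple of $1/h_0$ from $f$, we may assume that this ratio is zero. We must show that $f=0$.

Take any $m>1/\delta$ covering the support of $\zeta^0$. Put $L_l=\log(x_{-l}/x_{-1})$ and $Y=fh_0W_0^0\in L^1$. Then
\[
E\Big[Y\exp\Big\{-\sum_{l=2}^m(\zeta_l-\zeta_l^0)L_l\Big\}\Big]=0
\]
for all rational admissible $\zeta$ supported in $\{1,\dots,m\}$. The integrand is dominated by $C|f|\Xi_0$. By continuity, the identity holds on a nonempty open set of vectors $(\zeta_2,\dots,\zeta_m)$. Uniqueness of Laplace transforms gives $E(Y\mid L_2,\dots,L_m)=0$. Letting $m\to\infty$, we get $E(Y\mid L_2,L_3,\dots)=0$.

By the ergodic theorem, $\log x_{-1}=E\log x_0-\lim_m m^{-1}\sum_{l\le m}L_l$ almost surely. So the $L_l$ generate $\mathcal F$ up to null sets, and $Y=0$. \hfill$\square$

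\head{Proof of (i)} Write $\dot g_0=\partial g_0(\theta^0)/\partial\theta$. On $\Theta_0$,
\begin{equation}
\mu_*G(\theta)=E[\{g_0(\theta^0)-g_0(\theta)\}Z_0],\qquad \mu_*\Gamma=-E(Z_0\dot g_0^\top). \tag{A.6}
\end{equation}
By Lemma A.2 and (A.3), both $g_0(\theta)/h_0$ and $\dot g_0/h_0$ are in $L^2(\mathcal F)$. Note also that an absolutely convergent series $\sum_{k\geq1}b_kx_{-k}$ is almost surely constant only if all $b_k$ vanish. Otherwise, for the first $k$ with $b_k\neq0$, the variable $\xi_{-k}$ would be a function of its strict past, contrary to \textbf{A2}.

Suppose $G_u(\theta)=0$ for every $u$. By Lemma A.3, $g_0(\theta^0)-g_0(\theta)$ is constant. Thus $\mathcal A_\theta/\mathcal B_\theta=\mathcal A_{\theta^0}/\mathcal B_{\theta^0}$. The true polynomials are coprime and have exact degrees $q$ and $p$, so $\theta=\theta^0$.

Similarly, suppose the derivative of every $G_u$ at $\theta^0$ vanishes in some direction. Denote derivatives in that direction by a dot. Then $\dot{\mathcal A}\mathcal B_{\theta^0}=\mathcal A_{\theta^0}\dot{\mathcal B}$, so $\mathcal B_{\theta^0}$ divides $\dot{\mathcal B}$. As $\deg\dot{\mathcal B}\le p$ and $\dot{\mathcal B}(0)=0$, we get $\dot{\mathcal B}=\dot{\mathcal A}=0$.

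Hence finitely many $G_u$ already have a Jacobian of full rank at $\theta^0$, and they have no other common zero in some open neighborhood of $\theta^0$. The rest of $\Theta_0$ is compact and is covered by the relatively open sets $\{G_u\ne0\}$. A finite subcover gives $K_0$.

\head{Proof of (ii)} Drop the subscripts on $\alpha$ and $\beta$, and let $\phi=\alpha+\beta$. Put $\widetilde E(\cdot)=E(\cdot\,W_0^0)/EW_0^0$ and
\[
\bar x_t=\widetilde Ex_t,\qquad D_t=\widetilde E(h_t-x_t),\qquad F_t=\widetilde E\{x_t-g_t(\theta)\}.
\]
By stationarity, $\mu_*G_u(\theta)=F_u-F_0$ for $u=1,2$. Clearly $D_t=0$ for $t\ge0$. For $t<0$, fix all innovations except the one at time $t$. Then $h_t$ is fixed and $W_0^0$ is strictly decreasing in $\xi_t$. Hence $D_t>0$.

Next, $\bar x_1-\bar x_0=\omega-(1-\phi^0)\bar x_0$ is positive. This is obvious if $\phi^0\ge1$. If $\phi^0<1$, then $Eh_0=\omega/(1-\phi^0)$. A nondecreasing and a nonincreasing function of independent variables have nonpositive covariance (Esary et al., 1967), so $\widetilde Eh_{-1}\le Eh_0$. Therefore $\bar x_0=\omega+\phi^0\widetilde Eh_{-1}-\alpha^0D_{-1}<Eh_0$, as required.

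The recursions for $g_t$ and $h_t$ give
\[
F_{t+1}-\beta F_t=\omega+(\phi^0-\phi)\bar x_t+\beta^0D_t-D_{t+1}.
\]
Subtracting the case $t=0$ from the case $t=1$ yields
\begin{equation}
(F_2-F_1)-\beta(F_1-F_0)=(\phi^0-\phi)(\bar x_1-\bar x_0). \tag{A.7}
\end{equation}
When $\phi=\phi^0$, iterate the recursion backwards. This is legitimate on $\Theta_0$, because $|F_{-k}|+D_{-k}\le Cr_1^{-k}$. We obtain $F_0=\omega/(1-\beta)+(\beta^0-\beta)\sum_{k\ge1}\beta^{k-1}D_{-k}$, and so
\begin{equation}
F_1-F_0=(1-\beta)(\beta-\beta^0)\sum_{k\ge1}\beta^{k-1}D_{-k}. \tag{A.8}
\end{equation}
If $G(\theta)=0$, then (A.7) forces $\phi=\phi^0$ and (A.8) forces $\beta=\beta^0$. Differentiating (A.7) at $\theta^0$ shows that a null vector of $\Gamma$ leaves $\phi$ unchanged. Differentiating (A.8) then shows that it leaves $\beta$ unchanged. \hfill$\square$

\subsection{Appendix B. Proofs of Theorems 3.1--3.3}

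\subsubsection{Proof of Theorem 3.1}

We argue along an arbitrary sequence of factors satisfying \textbf{A5}, which gives the uniformity. Lemma B.1 bounds sums over pairs of cycles, and Lemma B.2 linearizes the ratios in (3.2). Lemma B.3 is a central limit theorem in the season index. Lemma B.4 compares the resulting variance with $\Omega$.

Apply Lemma A.1 to the partition into cycles. There are independent stationary copies $x_1,\dots,x_N$ such that, with probability tending to one,
\begin{equation}
|\log\{X_{iv}/(d_is_vx_{iv})\}|\le C/n\qquad\text{for all $i$ and all $v>\ell$}. \tag{B.1}
\end{equation}
This is the only property of the data that we use. For a process $Y$, let $Y_i$ be its version in copy $i$. Sums over $v$ run over $V$ unless stated otherwise. Put
\[
\nu_j=\frac{d_j^{-1}}{N^{-1}\sum_id_i^{-1}},\qquad a_{vk}^u=\frac{\sigma_{vk}^u}{\sum_{v'\in V}\sigma_{v'k}^u}.
\]
By \textbf{A5} and the Cauchy--Schwarz inequality, $\sum_v(\sigma_{vk}^u)^4\le BS$. By \textbf{A5} and Jensen's inequality for the logarithm, the averages of the $\sigma_{vk}^u$ and of the $d_i^{-1}$ are bounded away from zero. Therefore, for all $u$ and all $k\le\ell$,
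\begin{equation}
\sum_j\nu_j^2\le CN,\qquad \sum_v(a_{vk}^u)^4\le CS^{-3},\qquad \sum_v(a_{vk}^u)^2\le CS^{-1}. \tag{B.2}
\end{equation}
For processes $Y$ and $\widetilde Y$, define the bilinear expression
\[
U_v(Y,\widetilde Y)=\frac1{N(N-1)}\sum_{i\ne j}\nu_jY_{iv}\widetilde Y_{jv}-EY_0\,E\widetilde Y_0 .
\]
Let a bar denote centering, and put $\nu_i^\circ=(N-\nu_i)/(N-1)\in[0,2]$. Then $\sum_i\nu_i=\sum_i\nu_i^\circ=N$, and
\begin{equation}
U_v=\frac{E\widetilde Y_0}N\sum_i\nu_i^\circ\overline Y_{iv}+\frac{EY_0}N\sum_i\nu_i\overline{\widetilde Y}_{iv}+U_v^{(2)},\qquad
U_v^{(2)}=\frac1{N(N-1)}\sum_{i\ne j}\nu_j\overline Y_{iv}\overline{\widetilde Y}_{jv}. \tag{B.3}
\end{equation}

\head{Lemma B.1} \textit{For any real numbers $(a_v)$,
\[
\sqrt N\,\Big\|\sum_va_vU_v\Big\|_2+N\Big\|\sum_va_vU_v^{(2)}\Big\|_2\le C|a|\,\|Y\|_*\|\widetilde Y\|_* .
\]
If $Y$ and $\widetilde Y$ are fixed bounded processes, then $EU_v^4=O(N^{-2})$.}

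\head{Proof} For the two linear terms in (B.3), use the independence of the copies, the definition of $\|\cdot\|_*$ and (B.2). The sums $\sum_va_v\overline Y_{iv}\overline{\widetilde Y}_{jv}$ are orthogonal for distinct unordered pairs $\{i,j\}$. Conditioning on copy $j$ bounds the second moment of each by $|a|^2\|Y\|_*^2\|\widetilde Y\|_*^2$. Since $\sum_{i\ne j}\nu_j^2\le CN^2$, the first claim follows.

For bounded processes, changing copy $i$ changes $U_v$ by at most $C(1+\nu_i)/N$. The squares of these bounds sum to $O(1/N)$. The bounded differences inequality gives $P(\sqrt N|U_v|>z)\le2e^{-z^2/C}$, which proves the second claim. \hfill$\square$

\medskip
For a family $f=(f_v)_{v\in V}$, write $[f]=(\sum_b|\sum_{v\in V_b}f_v|^2)^{1/2}$, which is a seminorm. Put $q_u=EA_0^{00}\,EW_0^u$ and
\[
e_{vk}^u=\frac{a_{vk}^u}{q_u}\big\{U_v(A^{uk},W^0)-\mu_k^uU_v(A^{00},W_{\cdot+k}^u)\big\}.
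\]
Lemmas A.2 and B.1, together with (B.2), give
\begin{equation}
\Big\|\sum_ve_{vk}^u\Big\|_2+\big\|[e_{\cdot k}^u]\big\|_2\le Cr_1^{-k}n^{-1/2}. \tag{B.4}
\end{equation}

\head{Lemma B.2} \textit{For each $u$,
\[
\sum_{k=0}^\ell r^k\bigg\{\Big|\widehat\mu_k^u-\mu_k^u-\sum_ve_{vk}^u\Big|+\Big(\sum_b\Big|\widehat e_{bk}^{\,u}-\sum_{v\in V_b}e_{vk}^u\Big|^2\Big)^{1/2}\bigg\}=o_p(n^{-1/2}).
\]
In particular, $\sum_{k\le\ell}r^k|\widehat\mu_k^u-\mu_k^u|=O_p(n^{-1/2})$.}

\head{Proof} We omit the superscript $u$ where possible. Suppose first that $X_{iv}=d_is_vx_{iv}$ exactly. Let
\[
f_{bk}=\sum_{v\in V_b}a_{vk}\{1+U_v(A^{00},W^u_{\cdot+k})/q_u\},\qquad \Phi_k=\sum_bf_{bk}.
\]
By (A.5),
\[
\widehat\mu_k-\mu_k=\Phi_k^{-1}\sum_ve_{vk},\qquad
\widehat e_{bk}=\Phi_k^{-1}\Big\{\sum_{v\in V_b}e_{vk}-(\widehat\mu_k-\mu_k)f_{bk}\Big\}.
\]
Lemma B.1 gives $\|\Phi_k-1\|_2\le Cn^{-1/2}$. Since $\ell/n\to0$, it follows that $\max_{k\le\ell}|\Phi_k-1|=o_p(1)$. Also,
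\[
E\sum_bf_{bk}^2\le C\max_b|V_b|/S+C/n\le CS^{-1/2}.
\]
By (B.4) and the Cauchy--Schwarz inequality, $\sum_kr^k|\sum_ve_{vk}|(\sum_bf_{bk}^2)^{1/2}$ has expectation $O(n^{-1/2}S^{-1/4})$. These bounds, (B.4) and $r<r_1$ prove the lemma in this case.

In general, (B.1) changes each of the positive sums $P_{vk}$ and $Q_{vk}$ by a factor $1+O(1/n)$. The change in $\widehat\mu_k$ is then at most $C\widehat\mu_k/n$. So is the sum over $b$ of the absolute changes in $\widehat e_{bk}$. Since $\sum_kr^k\widehat\mu_k=O_p(1)$, the total effect is $O_p(1/n)$. \hfill$\square$

\medskip
Define the centered vectors $T_v$ and the variance of their sum by
\[
T_v=\sqrt n\,\Big(\sum_{k=0}^\ell\pi_k(\theta^0)(e_{vk}^u-e_{vk}^0)\Big)_{1\le u\le K},\qquad \Omega_n=\Var\sum_vT_v .
\]
By (A.3) and (B.4), both $\Omega_n$ and $\|[T]\|_2$ are bounded.

\head{Lemma B.3} \textit{Along any subsequence on which $\Omega_n\to\Omega_\infty$, we have $\sum_vT_v\leadsto\mathcal N(0,\Omega_\infty)$, and $\sum_b(\sum_{V_b}T_v)(\sum_{V_b}T_v)^\top\to\Omega_\infty$ in probability.}

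\head{Proof} Fix $\epsilon>0$. In $T_v$, keep only finitely many lags $k$, and replace the arguments of each $U_v$ by simple processes. By (B.4), Lemma B.1 and regularity, this can be done so that the resulting centered vectors $T_v'$ satisfy
\[
\Big\|\sum_v(T_v-T_v')\Big\|_2+\|[T-T']\|_2\le\epsilon
\]
for all large $n$. The sequence $(T_v')$ is $L$-dependent for a fixed $L$. By Lemma B.1 and (B.2),
\[
\sum_vE|T_v'|^4=O(n^2N^{-2}S^{-3})=O(S^{-1}),\qquad\text{hence}\qquad \sum_vE|T_v'|^3=O(S^{-1/2}).
\]

A sum of centered $L$-dependent variables whose total variance is one is within Kolmogorov distance $C_L\sum E|\cdot|^3$ of $\mathcal N(0,1)$ (Chen and Shao, 2004). So along any subsequence where the variance of $\sum_vT_v'$ converges, each linear combination of its entries converges to the corresponding normal law. For a zero limiting variance this is just Chebyshev's inequality.

Let $R_b=\sum_{V_b}T_v'$. The difference between $E\sum_bR_bR_b^\top$ and $\Var\sum_vT_v'$ involves only the $O(\sqrt S)$ indices within distance $L$ of a block boundary. By the Cauchy--Schwarz inequality it is $O(S^{-1/4})$. The $R_b$ are eventually $1$-dependent. Rosenthal's inequality, applied to residue classes modulo $L+1$, gives
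\[
\sum_bE|R_b|^4\le C_L\max_b|V_b|\sum_vE|T_v'|^4=O(S^{-1/2}).
\]
Hence $\sum_bR_bR_b^\top-\Var\sum_vT_v'\to0$ in probability.

Replacing $T'$ by $T$ changes the sum, its variance and the block matrix by $O(\epsilon)$ in $L^1$. Letting $\epsilon\to0$ completes the proof. \hfill$\square$

\head{Lemma B.4} \textit{We have $\Omega_n\ge\Omega-o(1)$ in the positive semidefinite order. Moreover, $\Omega_n\to\Omega$ if}
\begin{equation}
N\to\infty,\qquad \frac1N\sum_i(\nu_i-1)^2\to0,\qquad \frac1{|V|}\sum_v(|V|a_{vk}^u-1)^2\to0\quad\textit{for all fixed }u,k. \tag{B.5}
\end{equation}

\head{Proof} Let $M(Y)=(N|V|)^{-1}\sum_{i,v}\overline Y_{iv}$, so that $\sqrt n\|M(Y)\|_2\le C\|Y\|_*$. Shifting a regular $Y$ by a fixed lag changes $\sqrt nM(Y)$ by $o(1)$ in $L^2$. For weights $a_v=a_{vk}^u$, put
\[
\mathcal R(Y,\widetilde Y)=\sqrt n\Big\{\sum_va_vU_v(Y,\widetilde Y)-E\widetilde Y_0\,M(Y)-EY_0\,M(\widetilde Y)\Big\}.
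\]
Up to two terms of this type and such shifts, $\sqrt n\sum_ve_{vk}^u$ equals $\sqrt n$ times
\[
\frac{M(x_{\cdot-k}W^u)-\mu_*\mu_k^uM(W^u)}{\mu_*EW_0^u}+\mu_k^u\Big\{\frac{M(W^0)}{EW_0^0}-\frac{M(A^{00})}{EA_0^{00}}\Big\}.
\]
Multiply by $\pi_k(\theta^0)$ and sum over $k$. After scaling by $\sqrt n$, all terms of index $k$ are bounded by $C(r/r_1)^k$ in $L^2$, so limits may be taken term by term. By (2.6), the contribution of the braces is the same for every $u$, and it cancels in $T_v$. By (2.6) and (A.4), the first fraction sums to $M(h(\xi-1)W^u)/(\mu_*EW_0^u)$. Therefore, in $L^2$,
\[
\sum_vT_v=\Lambda_n+\mathcal R_n+o(1),\qquad \Lambda_n=\sqrt n\,M(\chi),\qquad \chi_t=h_t(\xi_t-1)Z_t/\mu_*,
\]
where $\mathcal R_n$ is a uniformly summable combination of terms $\mathcal R(Y,\widetilde Y)$. The $\chi_t$ are martingale differences with variance $\Omega$. Hence $\Var\Lambda_n\to\Omega$.

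For the first claim, it suffices to show that $\Cov(\mathcal R(Y,\widetilde Y),\Lambda_n)\to0$. By regularity we may take $Y$ and $\widetilde Y$ simple. The quadratic term in (B.3) is uncorrelated with $\Lambda_n$. Up to a constant factor, each linear part of $\mathcal R$ has the form $\sqrt n\sum_{i,v}c_{iv}\overline Y_{iv}$, where
\[
c_{iv}=\frac{a_v\nu_i}{N}-\frac1{N|V|},
\]
or the same with $\nu_i^\circ$ in place of $\nu_i$. Thus $\sum_{i,v}c_{iv}=0$ and, by (B.2), $\max_v\sum_i|c_{iv}|\to0$. Now
\[
\Cov(\sqrt n\,Y_{iv},\Lambda_n)=\frac S{|V|}\sum_{t\in V}E(Y_v\chi_t),
\]
and $E(Y_v\chi_t)=0$ when $|t-v|$ exceeds a constant. This covariance is therefore bounded. It is also the same for all $(i,v)$, except for boundedly many $v$ near the ends of $V$. The first claim follows.

Under (B.5), $n\sum_{i,v}c_{iv}^2\to0$. By Lemma B.1, the quadratic part of $\mathcal R$ is $O(N^{-1/2})$ in $L^2$. So $\mathcal R_n\to0$ in $L^2$, which proves the second claim. \hfill$\square$

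\head{Proof of Theorem 3.1} We have $\sum_{k>\ell}r^k\mu_k^u\le C(r/r_1)^\ell=o(1/n)$. By Lemma B.2 and (A.3), $\widehat G-G$ and its first two derivatives are $O_p(n^{-1/2})$ uniformly on $\Theta_0$. Moreover,
\begin{equation}
\sqrt n\,\widehat G(\theta^0)=\sum_vT_v+o_p(1). \tag{B.6}
\end{equation}
By the definition of $\widetilde\theta$,
\[
|\widehat G(\widetilde\theta)|+n^{-1/3}\rho(\widetilde\theta)\le O_p(n^{-1/2})+n^{-1/3}\rho_0 .
\]
Hence $\rho(\widetilde\theta)\le\rho_0+o_p(1)$. So $\widetilde\theta\in\Theta_0$ with probability tending to one, and $G(\widetilde\theta)=O_p(n^{-1/3})$. By \textbf{A4}, the continuous function $|G(\theta)|+(\rho(\theta)-\rho_0)_+$ vanishes on the compact set $\Theta_0$ only at $\theta^0$. Thus $\widetilde\theta$ is consistent. Since $\Gamma$ has full rank, $\widetilde\theta-\theta^0=O_p(n^{-1/3})$.

In particular, $\widehat\Gamma\to\Gamma$ in probability, and $|\pi_k(\widetilde\theta)-\pi_k(\theta^0)|\le o_p(1)r^k$ uniformly in $k$. By Lemma B.2 and (B.4),
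\[
\sum_b\Big|\sqrt n\,\widehat R_b-\sum_{v\in V_b}T_v\Big|^2=o_p(1).
\]
Lemma B.3 then gives $\widehat\Omega-\Omega_n=o_p(1)$. Let $H_n=H(\Gamma,\Omega_n)$ and $\Sigma_n=H_n\Omega_nH_n^\top$. These matrices are bounded, and both $\widehat H-H_n$ and $\widehat\Sigma-\Sigma_n$ are $o_p(1)$. With probability tending to one, $\widehat H\widehat\Gamma=I$. A Taylor expansion of $\widehat G$ around $\widetilde\theta$ therefore gives
\begin{equation}
\widehat\theta-\theta^0=-\widehat H\widehat G(\theta^0)+O_p(n^{-2/3}). \tag{B.7}
\end{equation}

Take a subsequence on which $\Omega_n\to\Omega_\infty$, and let $H_\infty=H(\Gamma,\Omega_\infty)$. By (B.6), (B.7) and Lemma B.3,
\[
\sqrt n(\widehat\theta-\theta^0)\leadsto\mathcal N(0,H_\infty\Omega_\infty H_\infty^\top).
\]
It remains to check that this variance is nonsingular. By Lemma B.4, $\Omega_\infty\ge\Omega$. So a null vector $z$ satisfies $z^\top H_\infty Z_0=0$ almost surely. By (A.6), $z^\top=z^\top H_\infty\Gamma=0$. Every subsequence has a further subsequence of this kind, so the theorem follows. \hfill$\square$

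\subsubsection{Proof of Theorem 3.2}

In (3.5) the factors cancel, apart from one constant common to all entries. Such a constant does not affect (3.3). This proves the invariance.

Apply Lemma A.1, cutting each cycle after the seasons $l(\ell+1)$, $1\le l\le S_0$, and at its end. Put $\varpi=\exp(E\log x_0)$. After removal of a common constant, the array $(X_{iv}^*)$ satisfies (B.1) with random factors $d_i^*$ and $s_v^*$. These are independent of the copies that appear in (B.1). Each factor is $\varpi$ divided by the geometric mean of $L$ independent copies of $x_0$, where $L=S_0$ for $d_i^*$ and $L=N_0$ for $s_v^*$.

For real $z$, the $z$-th moment of such a factor is
\[
\{E(x_0/\varpi)^{-z/L}\}^L .
\]
It is finite once $L\ge|z|/\min(\tau,2\delta)$. It is nonincreasing in $L$ and tends to one.

Take $N_*=\lceil16/\min(\tau,2\delta)\rceil$, and recall that $S_0\to\infty$. By H\"older's inequality, the left side of \textbf{A5} for $(d^*,s^*)$ has bounded expectation. So \textbf{A5} holds with probability arbitrarily close to one when $B$ is large. Condition on $(d^*,s^*)$ and apply the proof of Theorem 3.1, which is uniform under \textbf{A5}. This proves (i).

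In (ii) we have $n^*/n\to1$. The factors and their reciprocals tend to one in every $L^z$, $z<\infty$. By H\"older's inequality so do the corresponding $w_v^u(s^*)$ and $\sigma_{vk}^u$, uniformly in $v$. Hence \textbf{A5} holds with a fixed $B$ with probability tending to one, and (B.5) holds in probability. Every subsequence has a further subsequence along which, almost surely, \textbf{A5} holds eventually and (B.5) holds. Conditionally on the factors, Lemma B.4 then gives $\Omega_n\to\Omega$. This proves the limit law.

We turn to (3.7). By (A.6), the range of $\Gamma$ lies in that of $\Omega$. So $(\Omega+\lambda I)^{-1}\Gamma\to\Omega^+\Gamma$ as $\lambda\to0$, where $\Omega^+$ is the Moore--Penrose inverse. Consequently,
\[
\lim_{\lambda\to0}\Sigma_{K,\lambda}=(\Gamma^\top\Omega^+\Gamma)^{-1}
=(E\eta_0^4-1)\big[E\{\Pi_K(\dot g_0/h_0)\,\Pi_K(\dot g_0/h_0)^\top\}\big]^{-1},
\]
where $\Pi_K$ projects each entry onto the span of $h_0Z_0^1,\dots,h_0Z_0^K$. By Lemma A.3, $\Pi_K$ converges strongly to the projection onto the orthogonal complement of $1/h_0$ in $L^2(\mathcal F)$.

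Replacing $\omega$ by $c$ as a parameter leaves the $\theta$-block of $J^{-1}$ unchanged, and it turns $\nabla h_0$ into $(1,\dot g_0^\top)^\top$. The partitioned inverse formula now identifies the limit with $\Sigma_{QML}$. \hfill$\square$

\subsubsection{Proof of Theorem 3.3}

Let $x^{(1)}$ and $x^{(2)}$ be independent squared stationary processes with parameters $\theta^1$ and $\theta^2$. Let $(\varsigma_v)$ be $i.i.d.$ symmetric signs, independent of both. Put
\[
y_{1v}=\varsigma_v\big(x_v^{(1)}x_v^{(2)}\big)^{1/2},\qquad 1\le v\le S .
\]
Given $x^{(2)}$, this is a sample from (2.2) with parameter $\theta^1$, $d_1=1$ and $s=x^{(2)}$. Given $x^{(1)}$, it is a sample with parameter $\theta^2$, $d_1=1$ and $s=x^{(1)}$.

For either process, Lemma A.2 gives $(1+x_v)W_v^u\le C(1+\xi_v)\Xi_v$, which now has a finite eighth moment. Also $E|\log x_v|<\infty$. By the ergodic theorem, for large $B$ both choices of $s$ satisfy \textbf{A5} with probability tending to one.

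At least one of the two events $\{|\check\theta_S-\theta^j|\ge|\theta^1-\theta^2|/2\}$ always occurs. So for some $j$ the corresponding event has probability at least $1/2$. Conditioning on the other process bounds this probability by the supremum in the theorem plus $o(1)$. \hfill$\square$

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}

Aknouche, A. and Bibi, A. (2007). Quasi-maximum likelihood estimation of periodic GARCH processes. arXiv:0709.2982.

Andersen, T. G. and Bollerslev, T. (1997). Intraday periodicity and volatility persistence in financial markets. \textit{J. Empirical Finance} 4, 115--158.

Berkes, I., Horv\'ath, L. and Kokoszka, P. (2003). GARCH processes: structure and estimation. \textit{Bernoulli} 9, 201--227.

Bollerslev, T. and Ghysels, E. (1996). Periodic autoregressive conditional heteroscedasticity. \textit{J. Bus. Econom. Statist.} 14, 139--151.

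Bonhomme, S., Jochmans, K. and Weidner, M. (2024). A Neyman-orthogonalization approach to the incidental parameter problem in likelihood models. arXiv:2412.10304, revised 2026.

Bougerol, P. and Picard, N. (1992). Stationarity of GARCH processes and of some nonnegative time series. \textit{J. Econometrics} 52, 115--127.

Chamberlain, G. (1987). Asymptotic efficiency in estimation with conditional moment restrictions. \textit{J. Econometrics} 34, 305--334.

Chen, L. H. Y. and Shao, Q.-M. (2004). Normal approximation under local dependence. \textit{Ann. Probab.} 32, 1985--2028.

Chronopoulos, I., Giraitis, L. and Kapetanios, G. (2022). Choosing between persistent and stationary volatility. \textit{Ann. Statist.} 50, 3466--3483.

Engle, R. F. and Russell, J. R. (1998). Autoregressive conditional duration: a new model for irregularly spaced transaction data. \textit{Econometrica} 66, 1127--1162.

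Engle, R. F. and Sokalska, M. E. (2012). Forecasting intraday volatility in the US equity market. Multiplicative component GARCH. \textit{J. Financial Econometrics} 10, 54--83.

Esary, J. D., Proschan, F. and Walkup, D. W. (1967). Association of random variables, with applications. \textit{Ann. Math. Statist.} 38, 1466--1474.

Francq, C. and Zako\"{\i}an, J.-M. (2004). Maximum likelihood estimation of pure GARCH and ARMA-GARCH processes. \textit{Bernoulli} 10, 605--637.

Hafner, C. M. and Linton, O. (2010). Efficient estimation of a multivariate multiplicative volatility model. \textit{J. Econometrics} 159, 55--73.

Hahn, J. and Newey, W. (2004). Jackknife and analytical bias reduction for nonlinear panel models. \textit{Econometrica} 72, 1295--1319.

Hansen, L. P. (1982). Large sample properties of generalized method of moments estimators. \textit{Econometrica} 50, 1029--1054.

Hausman, J. A., Newey, W. K., Ichimura, H. and Powell, J. L. (1991). Identification and estimation of polynomial errors-in-variables models. \textit{J. Econometrics} 50, 273--295.

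Jiang, F., Li, D. and Zhu, K. (2021). Adaptive inference for a semiparametric generalized autoregressive conditional heteroskedasticity model. \textit{J. Econometrics} 224, 306--329.

Jochmans, K. (2017). Two-way models for gravity. \textit{Rev. Econom. Statist.} 99, 478--485.

Kotlarski, I. (1967). On characterizing the gamma and the normal distribution. \textit{Pacific J. Math.} 20, 69--76.

Ling, S. (2007). Self-weighted and local quasi-maximum likelihood estimators for ARMA-GARCH/IGARCH models. \textit{J. Econometrics} 140, 849--873.

Neyman, J. and Scott, E. L. (1948). Consistent estimates based on partially consistent observations. \textit{Econometrica} 16, 1--32.

Pakel, C., Shephard, N. and Sheppard, K. (2011). Nuisance parameters, composite likelihoods and a panel of GARCH models. \textit{Statist. Sinica} 21, 307--329.

Schennach, S. M. (2004). Estimation of nonlinear models with measurement error. \textit{Econometrica} 72, 33--75.

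Truquet, L. (2017). Parameter stability and semiparametric inference in time varying auto-regressive conditional heteroscedasticity models. \textit{J. R. Statist. Soc. B} 79, 1391--1414.

Wu, W. B. (2005). Nonlinear system theory: another look at dependence. \textit{Proc. Natl. Acad. Sci. USA} 102, 14150--14154.
\par}

\end{document}
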